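# Rewriting, Lemmas and Monotonicity: A Dichotomy for Goal-Directed Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triggered induction in saturation applies only to literals that have been derived. Hajdu, Kovács and Rawson proposed unrestricted rewriting of the goal as a way to reach auxiliary lemmas. We determine when this loses no proofs. Our setting is unit equations over algebraic datatypes, with structural induction on negative literals and splitting of the induction cases.

For a program that contains basic arithmetic and meets a mild condition on its constructors, there are exactly two possibilities. If the program is not monotone, then in every equational extension of it, rewriting and triggered induction prove each numeric goal that follows from induction on arbitrary numeric equations. If the program is monotone, they fail on a fixed true identity about three added recursive functions, although one lemma proves it. They still fail when all true clauses about the program are available.

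Completeness needs only four defining equations, which can be added to any problem. Over the natural numbers, with these equations, addition and truncated subtraction, the calculus proves exactly the equations provable by open induction.

## 1 Introduction

Finding auxiliary lemmas is a central difficulty of automated induction. Saturation provers limit the search for them by *triggering* induction from derived clauses [4, 11]. For the natural numbers, the inference has the form

$$\frac{\neg G[u]}{\neg G[0]\quad\big|\quad G[n],\ \neg G[\mathsf S(n)]}$$

where $G[u]$ is a ground equation, $n$ is a fresh constant, and the bar separates two cases. A lemma is therefore attempted only after it has become a goal.

Superposition derives few goals, since it avoids making terms larger. Hajdu, Kovács and Rawson [5] addressed this with the calculus **ReC**, which may rewrite with any equation in either direction. They showed how to organize these rewrites and found that they solve new benchmarks. Their theorems compare variants of **ReC** by the clauses they derive. They do not say which inductive theorems become provable.

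**Challenge.** The standard of comparison is a prover that may induct on any equation, whether or not it resembles the goal. Two questions arise.

(i) Can rewriting the goal replace this free choice of lemmas?

(ii) If not, what prevents it? The upper bounds of Hetzl and Vierling [6] do not help here, because they hold equally for untriggered induction. These authors explicitly leave the effect of triggering open.

**Our contributions.** We study **ReC** on unit equations, with structural induction on negative literals and splitting of the cases. We call its proofs *goal-directed*.

1. We show that a conditional and a recursively defined constant function let triggered induction simulate transitivity, congruence and cut. Goal-directed proofs are then exactly as strong as unrestricted induction on equations of the goal's sort (Theorem 1).
2. Over the natural numbers, if addition and truncated subtraction are also present, they are exactly as strong as open induction (Theorem 2). In particular, every equation provable in primitive recursive arithmetic has a goal-directed proof.
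3. We exhibit an identity whose every goal-directed proof inducts on an equation containing a non-monotone function. This remains true with arbitrary first-order reasoning in place of rewriting (Theorem 3).
4. For *arithmetical* programs (Definition 6) the two results meet. Rewriting replaces all numeric lemmas, in all extensions of the program, if and only if the program is not monotone (Theorem 4).

These results concern the existence of proofs. The completeness proofs use rewrites that introduce new terms, and Section 6 shows that such rewrites cannot be dropped. All proofs are in the appendices.

## 2 Motivating Example

Figure 1 defines addition, list append, list length, halving and the number of binary digits of a natural number.

---

**Axioms** $\mathtt{Ax}$

$$\begin{aligned}
0+y&\simeq y & \mathsf S(x)+y&\simeq \mathsf S(x+y)\\
\mathsf{app}(\mathsf{nil},z)&\simeq z & \mathsf{app}(\mathsf{cons}(x,y),z)&\simeq\mathsf{cons}(x,\mathsf{app}(y,z))\\
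\mathsf{len}(\mathsf{nil})&\simeq 0 & \mathsf{len}(\mathsf{cons}(x,y))&\simeq\mathsf S(\mathsf{len}(y))
\end{aligned}$$

together with the equations $\mathtt{Bits}$:

$$\mathsf{half}(0)\simeq0\qquad \mathsf{half}(\mathsf S(0))\simeq 0\qquad \mathsf{half}(\mathsf S(\mathsf S(x)))\simeq\mathsf S(\mathsf{half}(x))$$

$$\mathsf{bits}(0)\simeq0\qquad\mathsf{bits}(\mathsf S(x))\simeq\mathsf S(\mathsf{bits}(\mathsf{half}(\mathsf S(x))))$$

**Auxiliary lemma** $\mathtt{Lem}$: $\quad\mathsf{len}(\mathsf{app}(a,b))\simeq\mathsf{len}(b)+\mathsf{len}(a)$

**Conjecture** $\mathtt{Conj}$: $\quad\mathsf{bits}(\mathsf{len}(\mathsf{app}(a,b)))\simeq\mathsf{bits}(\mathsf{len}(b)+\mathsf{len}(a))$

*Figure 1: Motivating example. The lists $a$ and $b$ are Skolem constants.*

---

The equation $\mathtt{Lem}$ is the lemma of the running example in [5]. It has a goal-directed proof with three inductions, and $\mathtt{Conj}$ follows by applying $\mathsf{bits}$ to both sides. Nevertheless, $\mathtt{Conj}$ has no goal-directed proof from $\mathtt{Ax}$, for any ordering, rewriting depth or number of inductions.

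Now add the following definitions $\mathtt{Sw}$ of two new symbols:

$$\begin{aligned}
\mathsf{ite}(0,x,y)&\simeq x & \mathsf{ite}(\mathsf S(z),x,y)&\simeq y\\
\mathsf{idle}(0,x)&\simeq x & \mathsf{idle}(\mathsf S(z),x)&\simeq\mathsf{idle}(z,x).
\end{aligned}$$

They say nothing about the functions of Figure 1, yet $\mathtt{Conj}$ has a goal-directed proof from $\mathtt{Ax}\cup\mathtt{Sw}$. Explaining this requires two things:

**(C1)** a way to prove and use a lemma while only ever inducting on the goal (Section 4);

**(C2)** a property of $\mathtt{Ax}$ that rules out every such proof (Section 5).

## 3 Theoretical Background

We use many-sorted first-order logic with equality over countable signatures. Equations are unordered pairs. The *sort* of an equation is the sort of its sides. We write $s=_Et$ if $s\simeq t$ follows from the equations $E$. A *context* $K[\cdot]$ is a term with one hole.

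Besides the signature there are infinitely many constants of each sort, called *parameters*, which serve as Skolem constants. Axioms contain no parameters. A ground term or context is *closed* if it contains no parameters. The notation $G[x]$ stands for an equation with no variable other than $x$, and $G[u]$ replaces all occurrences of $x$ by $u$.

### 3.1 Datatypes and Programs

We fix finitely many sorts. Each has finitely many constructors and at least one *value*, that is, a closed constructor term. One sort is $\mathsf{nat}$, with constructors $0$ and $\mathsf S$. Terms, contexts and equations of this sort are *numeric*. We identify numerals with numbers.

An argument of a constructor is *recursive* if it has the result sort. Every sort has a constructor without recursive arguments, namely the head of a smallest value. The *children* of a value are its recursive arguments. Its *descendants* are the value itself and the descendants of its children. A sort is *linear* if none of its constructors has two recursive arguments. Numbers and lists are linear, while binary trees are not.

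A *standard structure* interprets each sort by its values and each constructor by itself. A *program* is a set of equations under which every closed term equals exactly one value. It determines a standard structure, its *standard model*.

For a sort $\tau$, the theory $\mathrm{IEq}_\tau$ consists of the universal closures of

$$\bigwedge_f\ \forall\bar y\,\Big(\bigwedge_{i\text{ recursive}}G[y_i]\to G[f(\bar y)]\Big)\ \to\ \forall x\,G[x].$$

Here $G$ is any equation of sort $\tau$, possibly with further variables, $x$ has any sort, and $f$ ranges over the constructors of that sort. The theory $\mathrm{IOpen}$ has the same axioms for all quantifier-free formulas.

### 3.2 Rewriting and Induction in Saturation

Fix a simplification ordering $\succ$. On unit clauses, the calculus **ReC** of [5] has the rules

$$(\mathtt{Sup})\ \frac{s[u]\bowtie t\qquad l\simeq r}{(s[r]\bowtie t)\theta}\qquad(\mathtt{EqRes})\ \frac{s\not\simeq t}{\square}\qquad(\mathtt{Rw})\ \frac{C[l\theta]\qquad l\simeq r}{C[r\theta]}$$

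where $\bowtie$ is $\simeq$ or $\not\simeq$. In $\mathtt{Sup}$, the term $u$ is not a variable, $\theta=\mathrm{mgu}(l,u)$, $r\theta\not\succeq l\theta$ and $t\theta\not\succeq s\theta$. In $\mathtt{EqRes}$, the terms $s$ and $t$ are unifiable. In $\mathtt{Rw}$, the substitution $\theta$ is arbitrary.

Given $G[x]$, a constructor $f$ and distinct parameters $\bar a$ for its arguments, we write $H_f=\{G[a_i]\mid i\text{ recursive}\}$ for the induction hypotheses.

**Definition 1 (Goal-directed refutation).** Let $E$ be a set of equations and $s\simeq t$ a ground equation. A *goal-directed refutation* of $s\not\simeq t$ from $E$ is a finite tree of clause sets. Its root is $E\cup\{s\not\simeq t\}$ and its leaves contain $\square$. Each inner node $S$ is of one of two kinds.

- It has one successor, which adds the conclusion of a **ReC** inference from $S$.
- It contains a ground clause $\neg G[u]$. It has a successor $S\cup H_f\cup\{\neg G[f(\bar a)]\}$ for each constructor $f$ of the sort of $u$, with $\bar a$ not in $S$. We call $G[x]$ the *induction equation*.

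The second step is the structural induction rule of [5], applied to a negative literal. Its cases are split into branches, in the manner of AVATAR [14], so all clauses remain unit. As in [4], some occurrences of $u$ may be left ungeneralized.

Our lower bound holds for a more liberal notion, in which all first-order reasoning is free.

**Definition 2 (Relaxed refutation).** Let $T$ be a set of clauses. A *relaxed refutation* of $s\not\simeq t$ from $T$ is a finite tree of sets of ground literals with root $\{s\not\simeq t\}$. At each leaf $S$, the set $T\cup S$ is unsatisfiable. At each inner node $S$ there are a literal $s'\not\simeq t'$ in $S$, an induction equation $G[x]=(A[x]\simeq B[x])$ and a ground term $u$ with

$$T\cup S\models s'\simeq A[u]\ \wedge\ t'\simeq B[u].$$

The successors are the sets $S\cup H_f\cup\{\neg G[f(\bar a)]\}$, with $\bar a$ not in $S$ or $G$.

**Lemma 1 (Upper bound).** *Let $s\simeq t$ have sort $\tau$. A goal-directed refutation of $s\not\simeq t$ from $E$ yields a relaxed refutation from $E$ with the same induction equations. If a relaxed refutation from $E$ exists, then $E\cup\mathrm{IEq}_\tau\models s\simeq t$.*

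Thus $\mathrm{IEq}_\tau$ is the most that goal-directed refutations can achieve.

## 4 Lemma Elimination by Rewriting

We now address (C1).

**Definition 3 (Switch).** A set of equations $E$ has a *switch* at the sort $\tau$ if there are parameter-free terms $\mathsf{ite}(z,x,y)$ and $\mathsf{idle}(z,x)$ of sort $\tau$ for which $E$ implies the four equations $\mathtt{Sw}$. Here $z$ is numeric, and $x,y$ have sort $\tau$.

Any problem can be given a switch by defining two new symbols.

### 4.1 Equational Induction

Fix $E$ with a switch at $\tau$. Let $\Gamma$ range over finite sets of ground equations of sort $\tau$. We define $\Gamma\vdash s\simeq t$, for ground equations of sort $\tau$, by three rules.

- **(R)** $\Gamma\vdash s\simeq s$.
- **(W)** If $\Gamma\vdash s'\simeq t'$, $s=_{E\cup\Gamma}s'$ and $t=_{E\cup\Gamma}t'$, then $\Gamma\vdash s\simeq t$.
- **(I)** If $\Gamma\cup H_f\vdash G[f(\bar a)]$ for each constructor $f$, with $\bar a$ not in $\Gamma$ or $G$, then $\Gamma\vdash G[u]$ for every ground $u$.

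Read backwards, these are an $\mathtt{EqRes}$ step, a sequence of $\mathtt{Rw}$ steps on the current goal, and an induction on the current goal. Hence a derivation of $\emptyset\vdash s\simeq t$ gives a goal-directed refutation of $s\not\simeq t$. There is no rule for using a previously proved equation. With a switch, none is needed.

**Lemma 2 (Transitivity).** *If $\Gamma\vdash r\simeq s$ and $\Gamma\vdash s\simeq t$, then $\Gamma\vdash r\simeq t$.*

The proof rewrites $r\simeq t$ upwards to $\mathsf{idle}(1,r)\simeq\mathsf{ite}(1,s,t)$ and inducts on the numeral $1$. The first premise is the base case. In the step case, the recursion of $\mathsf{idle}$ makes the hypothesis applicable, and one more induction reaches the second premise.

**Lemma 3 (Congruence).** *If $\Gamma\vdash s\simeq t$, then $\Gamma\vdash K[s]\simeq K[t]$ for every ground context $K$ whose hole and result have sort $\tau$.*

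The two simulations cost two and five inductions, respectively, and use the derivation of each premise once.

**Lemma 4 (Cut).** *If $\Gamma\vdash L$ and $\Gamma\cup\{L\}\vdash s\simeq t$, then $\Gamma\vdash s\simeq t$.*

A model construction now shows that the bound of Lemma 1 is attained.

**Theorem 1 (Completeness).** *Let $E$ be a set of equations with a switch at $\tau$, and let $s\simeq t$ be a ground equation of sort $\tau$. Then $s\not\simeq t$ has a goal-directed refutation from $E$ if and only if $E\cup\mathrm{IEq}_\tau\models s\simeq t$.*

The set $E$ need not be terminating or confluent, and it may contain uninterpreted symbols.

**Remark 1.** Suppose $E$ implies $\mathit{dec}(\mathit{enc}(x))\simeq x$ for terms $\mathit{enc}:\sigma\to\tau$ and $\mathit{dec}:\tau\to\sigma$. Then every equation of sort $\sigma$ is equivalent to one of sort $\tau$, so Theorem 1 also covers lemmas of sort $\sigma$.

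### 4.2 Open Induction

Let $\mathtt{Sub}$ consist of the two equations for $+$ in Figure 1 and the following definitions of predecessor and truncated subtraction:

$$\mathsf p(0)\simeq0\qquad\mathsf p(\mathsf S(x))\simeq x\qquad x\ominus0\simeq x\qquad x\ominus\mathsf S(y)\simeq\mathsf p(x\ominus y).$$

With these functions, rewriting also simulates case distinctions and Boolean combinations of lemmas.

**Theorem 2 (Open induction).** *Let $\mathsf{nat}$ be the only sort, and let $E$ be a set of equations that has a switch and implies $\mathtt{Sub}$. A ground literal $s\not\simeq t$ has a goal-directed refutation from $E$ if and only if*

$$E\cup\{0\not\simeq\mathsf S(x)\}\cup\mathrm{IOpen}\models s\simeq t.$$

**Example 1.** Let $E$ consist of the defining equations of all primitive recursive functions. Then the displayed theory is primitive recursive arithmetic. Each of its equational theorems, with the variables Skolemized, can therefore be proved using only (R), (W) and (I).

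## 5 Monotonicity and Induction

We turn to (C2). The relevant property of $\mathtt{Ax}$ is that larger inputs never give smaller numbers.

**Definition 4 (Monotone program).** A program is *monotone* if $K[v']\le K[v]$ holds in its standard model for every closed numeric context $K$, every value $v$ that fits its hole, and every child $v'$ of $v$.

If $\mathsf{nat}$ is the only sort, this says that every function is nondecreasing in each argument. In general it can be checked by choosing an order on the data.

**Definition 5 (Size preorder).** A *size preorder* consists of a preorder $\sqsubseteq$ on the values of each sort. It must be $\le$ on $\mathsf{nat}$, and satisfy $v'\sqsubseteq v$ whenever $v'$ is a child of $v$.

**Lemma 5 (Monotone programs).** *A program is monotone if and only if there is a size preorder for which all its functions are monotone.*

**Example 2.** Put $v\sqsubseteq w$ for lists if the entries of $v$ can be matched injectively with entries of $w$ that are at least as large. Compare labelled binary trees through their lists of labels. Then addition, multiplication, predecessor, minimum, maximum, $2^x$, append, reverse, length, sum, and the mirroring and flattening of trees are all monotone. A program containing $\ominus$, the numeric $\mathsf{ite}$ or $x\bmod2$ is not monotone.

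### 5.1 A Lower Bound

Let $\mathtt{Id}$ consist of the equations

$$\mathsf{id}(0)\simeq0\qquad\mathsf{id}(\mathsf S(x))\simeq\mathsf S(\mathsf{id}(x)).$$

For a numeric parameter $c$, consider the goals

$$\mathtt{Test}_1:\ \mathsf{bits}(\mathsf{id}(c))\simeq\mathsf{bits}(c)\qquad\quad\mathtt{Test}_2:\ \mathsf{bits}(\mathsf{bits}(\mathsf{id}(c)))\simeq\mathsf{bits}(\mathsf{bits}(c)).$$

Both follow from the lemma $\mathsf{id}(x)\simeq x$, which takes one induction.

**Theorem 3 (Monotonicity barrier).** *Let $\mathcal N$ be a standard structure that interprets $\mathsf{bits}$ as in Figure 1, over a signature without $\mathsf{id}$. Let $T$ be any set of clauses true in $\mathcal N$, and let $\sqsubseteq$ be a size preorder. Then every relaxed refutation of $\neg\mathtt{Test}_2$ from $T\cup\mathtt{Id}$ has an induction equation containing a function of $\mathcal N$ that is not monotone for $\sqsubseteq$. If all sorts are linear, the same holds for $\neg\mathtt{Test}_1$.*

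For the proof, let $c$ denote a large number $N$, and corrupt $\mathsf{id}$ so that its recursion equation fails at a single unknown point below $N$. The negated goal is now true. Following true cases through the refutation must lead to the failing instance.

Rewriting does not change the values of the two sides of a goal. If the induction equation is monotone, passing to a smaller counterexample can only decrease them. Both sides therefore remain small numbers. We show that each induction can then be answered while revealing very little about the failure point. A fixed refutation cannot locate all $N$ possible points.

### 5.2 The Dichotomy

**Definition 6 (Arithmetical program).** A program $P$ is *arithmetical* if two conditions hold.

1. It implies the defining equations of $+$ and $\mathsf p$, and

$$x+0\simeq x\qquad0\cdot y\simeq0\qquad\mathsf S(x)\cdot y\simeq y+x\cdot y\qquad\mathsf{sg}(0)\simeq0\qquad\mathsf{sg}(\mathsf S(x))\simeq1.$$

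2. For each constructor $f$ and recursive argument $i$, there is a parameter-free term $w(z,\bar x)$ with $w(0,\bar x)=_Px_i$ and $w(1,\bar x)=_Pf(\bar x)$.

For $\mathsf S$, the term $z+x$ satisfies the second condition. For $\mathsf{cons}(y,x)$, one can take $\mathsf{app}(\mathsf{rep}(z,y),x)$, where $\mathsf{rep}(z,y)$ is the recursively defined list of $z$ copies of $y$. All these functions are monotone, so arithmetical programs occur on both sides of the dichotomy.

**Lemma 6 (Switches from non-monotonicity).** *An arithmetical program that is not monotone has a switch at $\mathsf{nat}$.*

**Theorem 4 (Dichotomy).** *For an arithmetical program $P$, the following are equivalent.*

1. *$P$ is not monotone.*
2. *$P$ has a switch at $\mathsf{nat}$.*
3. *For every set of equations $E\supseteq P$, possibly with new function symbols, the negation of every ground numeric equation that follows from $E\cup\mathrm{IEq}_{\mathsf{nat}}$ has a goal-directed refutation from $E$.*
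4. *$\neg\mathtt{Test}_2$ has a goal-directed refutation from $P\cup\mathtt{Id}\cup\mathtt{Bits}$, where $\mathsf{id}$, $\mathsf{half}$ and $\mathsf{bits}$ are new symbols.*

Thus one failure of monotonicity, anywhere in the program, is enough to eliminate all numeric lemmas. It need have nothing to do with the goal.

## 6 Consequences for Proof Search

The implementation in [5] applies $\mathtt{Rw}$ only to goals, and avoids rewrites that introduce variables. Accordingly, call an $\mathtt{Rw}$ step *cautious* if it rewrites a negative clause and every variable of $r$ occurs in $l$.

**Proposition 1 (Motivating example).** *For every simplification ordering, $\neg\mathtt{Conj}$ has*

1. *a goal-directed refutation from $\mathtt{Ax}\cup\mathtt{Sw}$;*
2. *no goal-directed refutation from $\mathtt{Ax}$;*
3. *no goal-directed refutation from $\mathtt{Ax}\cup\mathtt{Sw}$ in which all $\mathtt{Rw}$ steps are cautious.*

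By the first and third parts, $\mathtt{Rw}$ strictly strengthens superposition with goal-directed induction, and no choice of ordering closes the gap. Completeness also depends on rewrites such as $t\to\mathsf{ite}(1,s,t)$, which the heuristic excludes. In Theorem 1, the choice of a lemma has become the choice of the erased term $s$.

## 7 Related Work and Conclusion

For unit-equational problems, we have characterized when the lemma generation of [5] is complete for numeric goals and lemmas over an arithmetical program. The deciding property is monotonicity.

Hetzl and Vierling [6] bound single-clause induction in Vampire by literal induction. Vierling [13] gives bounds for further provers, including a bound by atomic induction for theory exploration in the style of HipSpec [2]. Hetzl and Weiser [7] compare the resulting theories. The authors of [6] note that they have no candidate clause set that exploits triggering. Proposition 1 supplies one for goal-directed refutations, and Theorem 2 describes a class of problems that contains none. Their setting allows general saturation calculi and triggers of either sign, which our lower bound does not cover.

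Hetzl and Wong [8] derive the need for non-analytic induction formulas from Gödel's second theorem. That argument concerns quantifier complexity, whereas the missing lemma in Theorem 3 is a single equation. Sun et al. [12] give a program equivalence that induction on the original statement alone does not prove, and synthesize intermediate terms to split such goals. Lemma 2 shows that a switch lets triggered induction perform such splits.

Several techniques used here have precedents. Cut simulation by axioms was studied for higher-order logic by Benzmüller, Brown and Kohlhase [1]. Coding logic by truncated subtraction is classical, as is reducing induction to the constancy of a function; see Goodstein [3]. The decomposition of an algebra by a conditional, used for Theorem 2, is familiar from Church algebras [10]. Following a proof tree to a falsified axiom, and bounding the information needed to do so, is a standard method of proof complexity [9].

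Two questions remain open. One is whether a similar dichotomy holds when positive literals also trigger induction, or when clauses are not split. The other is to characterize the programs for which cautious rewriting is complete.

## Appendix A

### The motivating example

**Proof of Proposition 1.** *Part 1.* We first derive $\mathtt{Lem}$ by induction on $a$. The base case rewrites to $\mathsf{len}(b)\simeq\mathsf{len}(b)+0$. The case $\mathsf{cons}(a_1,a_2)$ rewrites, using the hypothesis, to

$$\mathsf S(\mathsf{len}(b)+\mathsf{len}(a_2))\simeq\mathsf{len}(b)+\mathsf S(\mathsf{len}(a_2)).$$

Each of these is closed by induction on $\mathsf{len}(b)$ followed by rewriting. Lemma 3 with $K=\mathsf{bits}(\cdot)$ gives $\emptyset\vdash\mathtt{Conj}$.

*Part 2.* We show more: every relaxed refutation of $\neg\mathtt{Conj}$ from $\mathtt{Ax}\cup\mathtt{Sw}$ has an induction equation containing $\mathsf{ite}$. Part 2 then follows from Lemma 1.

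Let $\mathcal N$ be the standard model of $\mathtt{Ax}\cup\mathtt{Sw}$, expanded by the function $\mathsf{zeros}$ that sends $n$ to the list of $n$ zeros. Let $T$ be the set of clauses true in $\mathcal N$. Compare lists by length. This is a size preorder for which every function except $\mathsf{ite}$ is monotone. Both sorts are linear.

Translate the given refutation by recursively replacing each term $u+v$ by $\mathsf{id}(u)+v$. Also replace $a$ by $\mathsf{nil}$, and $b$ by $\mathsf{zeros}(c)$ for a new parameter $c$. The only axioms that change become

$$\mathsf{id}(0)+y\simeq y\qquad\mathsf{id}(\mathsf S(x))+y\simeq\mathsf S(\mathsf{id}(x)+y),$$

and these follow from $T\cup\mathtt{Id}$. Replacing symbols by terms preserves entailment, so the result is a relaxed refutation from $T\cup\mathtt{Id}$.

Modulo $T$, the sides of its root literal are $\mathsf{bits}(c)$ and $\mathsf{bits}(\mathsf{id}(c))$. We may therefore replace that literal by $\neg\mathtt{Test}_1$ in every node. By Theorem 3, some induction equation contains $\mathsf{ite}$. The translation introduced no $\mathsf{ite}$, which proves the claim.

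*Part 3.* It suffices to show that $\mathsf{ite}$ never enters a negative clause. Call an equation *special* if it is $\mathsf{ite}(w,x,y)\simeq x$ or $\mathsf{ite}(w,x,y)\simeq y$, where $w$ is $\mathsf{ite}$-free and $x,y$ are distinct variables not in $w$. We show that every derived clause is special or $\mathsf{ite}$-free.

This holds at the root and is preserved by induction and $\mathtt{EqRes}$. A cautious step cannot use a special equation from right to left. It cannot use one from left to right either, since negative clauses are $\mathsf{ite}$-free. A cautious step with an $\mathsf{ite}$-free equation introduces no $\mathsf{ite}$.

Consider a $\mathtt{Sup}$ step with at least one special premise.

- Suppose $l\simeq r$ is special. The ordering condition forces $l$ to be its $\mathsf{ite}$ side. So $u$ is the $\mathsf{ite}$ side of a special equation, and the conclusion equates variables.
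- Suppose $l\simeq r$ is $\mathsf{ite}$-free and $u$ lies within $w$. Then the conclusion is special.
- Suppose $l\simeq r$ is $\mathsf{ite}$-free and $u=\mathsf{ite}(w,x,y)$. Then $l$ is a variable. It does not occur in $r$, because $r\theta\not\succeq l\theta$. So the conclusion is $\mathsf{ite}$-free. ∎

## Appendix B

### The upper bound

**Proof of Lemma 1.** At a node of the goal-directed refutation, let $S$ consist of $s\not\simeq t$ and the literals added by inductions on the path to that node. Each rule preserves two facts.

- Every positive clause follows from $E\cup S$.
- For every negative clause $s''\not\simeq t''$ there is a literal $s'\not\simeq t'$ in $S$ such that $E\cup S$ implies the universal closure of $s''\simeq s'\wedge t''\simeq t'$.

Hence $E\cup S$ is unsatisfiable once $\mathtt{EqRes}$ has been applied, and each induction meets the condition of Definition 2. Contracting all other steps gives a relaxed refutation.

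For the second claim, note that all induction equations have sort $\tau$. Suppose a model of $E\cup\mathrm{IEq}_\tau$ satisfies an inner node. Then $G[u]$ is false in it. The induction axiom for $G$ gives a constructor $f$ and an interpretation of $\bar a$ that satisfy the corresponding successor. A model of the root would thus lead to a model of a leaf, which is impossible. ∎

### Lemma elimination

The relation $\vdash$ is preserved by *weakening*, that is, enlarging $\Gamma$. It is also preserved by *substitution* of ground terms for parameters. Both facts follow by induction on derivations, renaming the parameters $\bar a$ in (I) when necessary. The same renaming makes them fresh for a whole branch, as Definition 1 requires.

**Proof of Lemma 2.** Let $G[x]$ be $\mathsf{idle}(x,r)\simeq\mathsf{ite}(x,s,t)$. Modulo $E$, the equation $G[1]$ is $r\simeq t$. By (W) and (I), it suffices to derive the two induction cases.

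Modulo $E$, the base case $G[0]$ is the first premise. For the step case, put $\Gamma'=\Gamma\cup\{G[n]\}$ with $n$ fresh. Then

$$\mathsf{idle}(\mathsf S(n),r)=_E\mathsf{idle}(n,r)=_{\Gamma'}\mathsf{ite}(n,s,t)\qquad\text{and}\qquad\mathsf{ite}(\mathsf S(n),s,t)=_Et.$$

So it suffices to derive $\Gamma'\vdash\mathsf{ite}(n,s,t)\simeq t$. Apply (I) to $\mathsf{ite}(x,s,t)\simeq t$. Modulo $E$, its base case is the second premise and its step case is $t\simeq t$. ∎

**Proof of Lemma 3.** Put

$$\begin{aligned}A[x]&=\mathsf{ite}(x,s,K[s]),&A^*[x]&=\mathsf{ite}(x,K[A[x]],A[x]),\\ B[x]&=\mathsf{ite}(x,t,K[t]),&B^*[x]&=\mathsf{ite}(x,K[B[x]],B[x]).\end{aligned}$$

Modulo $E$, the goal is $A[1]\simeq B[1]$. Apply (I) to $A[x]\simeq B[x]$. The base case rewrites to $s\simeq t$. The step case rewrites to $K[s]\simeq K[t]$, now under $\Gamma'=\Gamma\cup\{A[n]\simeq B[n]\}$.

Both $A^*[0]$ and $A^*[\mathsf S(m)]$ equal $K[s]$ modulo $E$. Hence (I) gives $\Gamma'\vdash K[s]\simeq A^*[n]$. In the same way, $\Gamma'\vdash B^*[n]\simeq K[t]$. Since $A^*[n]=_{\Gamma'}B^*[n]$, rule (W) gives $\Gamma'\vdash A^*[n]\simeq K[t]$. Lemma 2 completes the step case. ∎

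We record a consequence.

> $(*)$ Suppose $\Gamma\vdash L$ for all $L\in\Lambda$, and $s=_{E\cup\Lambda}t$ for ground terms of sort $\tau$. Then $\Gamma\vdash s\simeq t$.

Indeed, $s$ and $t$ are joined by finitely many ground rewrites. Each step with $E$ is derivable by (R) and (W), and each step with $\Lambda$ by Lemma 3. Lemma 2 combines them.

**Proof of Lemma 4.** We induct on the derivation of $\Gamma\cup\{L\}\vdash s\simeq t$, for all $\Gamma$ with $\Gamma\vdash L$. Rule (R) is immediate.

For (W), every member of $\Gamma\cup\{L\}$ is derivable from $\Gamma$. So $(*)$ gives $\Gamma\vdash s\simeq s'$ and $\Gamma\vdash t'\simeq t$. The induction hypothesis gives $\Gamma\vdash s'\simeq t'$, and we apply Lemma 2 twice.

For (I), weakening gives $\Gamma\cup H_f\vdash L$. Apply the induction hypothesis to each premise, and then apply (I). ∎

**Proof of Theorem 1.** One direction is Lemma 1. For the other, assume $\emptyset\nvdash s\simeq t$. We build a model of $E\cup\mathrm{IEq}_\tau$ in which $s\ne t$.

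Enumerate all equations $G_k[x]$ of sort $\tau$, with parameters and with $x$ of any sort. We construct increasing finite sets $\Gamma_k$ and $\Delta_k$ such that $\Gamma_k\nvdash D$ for every $D\in\Delta_k$. Start with $\Gamma_0=\emptyset$ and $\Delta_0=\{s\simeq t\}$.

At stage $k$, let $G=G_k$. For each constructor $f$ of the sort of $x$, choose parameters $\bar a$ that do not occur in $\Gamma_k$, $\Delta_k$ or $G$. Say that $f$ *fails* if $\Gamma_k\cup H_f\nvdash G[f(\bar a)]$.

If no constructor fails, leave both sets unchanged. In this case $\Gamma_k\vdash G[u]$ for all ground $u$.

Otherwise choose a failing $f$, without recursive arguments if possible, and put

$$\Gamma_{k+1}=\Gamma_k\cup H_f,\qquad\Delta_{k+1}=\Delta_k\cup\{G[f(\bar a)]\}.$$

We must check that each $D\in\Delta_k$ remains underivable. This is clear if $f$ has no recursive arguments. If it has some, then no constructor without recursive arguments fails. Substitution therefore gives a value $e$ with $\Gamma_k\vdash G[e]$. Suppose that $\Gamma_k\cup H_f\vdash D$. Substituting $e$ for all recursive $a_i$ gives $\Gamma_k\cup\{G[e]\}\vdash D$. Lemma 4 then gives $\Gamma_k\vdash D$, a contradiction.

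Let $\Theta$ be the set of equations derivable from some $\Gamma_k$. Let $\mathcal M$ be the algebra of ground terms modulo $E\cup\Theta$. By weakening and $(*)$, a ground equation of sort $\tau$ holds in $\mathcal M$ exactly when it lies in $\Theta$. So $\mathcal M$ satisfies $E$ and each $\Gamma_k$, and falsifies every member of each $\Delta_k$.

Every element of $\mathcal M$ is named by a ground term. It therefore suffices to check the induction axiom for each $G_k$. If no constructor failed at stage $k$, its conclusion holds. Otherwise its premise is false, as witnessed by $f$ and $\bar a$. ∎

### Open induction

**Proof of Theorem 2.** Let $U=E\cup\mathrm{IEq}_{\mathsf{nat}}$. By Theorem 1, it suffices to assume $U\not\models s\simeq t$ and construct a model of $E\cup\{0\not\simeq\mathsf S(x)\}\cup\mathrm{IOpen}$ with $s\ne t$.

In $U$, an identity holds for all $z$ if it holds for $0$ and for all successors. We call this reasoning *by cases*. For example, $\mathsf{ite}(z,x,x)=x$ holds by cases. We abbreviate the equation $w\simeq\mathsf S(\mathsf p(w))$ by $\mathrm{pos}(w)$.

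*Step 1: splitting.* Let $\Gamma$ be a set of ground equations and $w$ a ground term. We claim that if a ground equation $l\simeq r$ follows from both $U\cup\Gamma\cup\{w\simeq0\}$ and $U\cup\Gamma\cup\{\mathrm{pos}(w)\}$, then it follows from $U\cup\Gamma$.

Let $\mathcal M\models U\cup\Gamma$. For $e\in\mathcal M$, put $q_e(x)=\mathsf{ite}(e,x,0)$, and write $x\sim_ey$ if $q_e(x)=q_e(y)$. By cases,

$$q_e(g(x_1,\dots,x_k))=q_e(g(q_e(x_1),\dots,q_e(x_k)))$$

for every function symbol $g$. So $\sim_e$ is a congruence. The quotient satisfies the equations $E\cup\Gamma$. It also satisfies $\mathrm{IEq}_{\mathsf{nat}}$, because $A\simeq B$ holds in the quotient exactly when $q_e(A)\simeq q_e(B)$ holds in $\mathcal M$.

Let $w'=\mathsf{ite}(w,1,0)$. By cases, $w\sim_w0$ and $w\sim_{w'}\mathsf S(\mathsf p(w))$. The two assumptions thus give $l\sim_wr$ and $l\sim_{w'}r$. Again by cases, $x=\mathsf{ite}(w,q_w(x),q_{w'}(x))$ for all $x$. Hence $l=r$ in $\mathcal M$.

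*Step 2: testing equality.* Direct inductions in $U$ give, in turn,

$$x+0=x,\quad x+\mathsf S(y)=\mathsf S(x+y),\quad0\ominus y=0,\quad\mathsf S(x)\ominus\mathsf S(y)=x\ominus y,\quad(x+y)\ominus x=y.$$

In particular $x\ominus x=0$. We prove two more identities by induction on $x$:

$$\mathsf{ite}(y\ominus x,\ y,\ x+(y\ominus x))=y,\tag{1}$$

$$\mathsf{ite}(y\ominus x,\ y+(x\ominus y),\ x)=x.\tag{2}$$

The base cases reduce to $\mathsf{ite}(y,y,y)=y$ and $\mathsf{ite}(y,y,0)=0$, which hold by cases. For the step cases, treat $x$ and $y$ as parameters and put the hypothesis in $\Gamma$, so that Step 1 applies. Let $d=y\ominus x$. Then $y\ominus\mathsf S(x)=\mathsf p(d)$.

For (1), the case $d=0$ is immediate. If $\mathrm{pos}(d)$, the hypothesis gives $\mathsf S(x)+\mathsf p(d)=x+d=y$. The claim then reads $\mathsf{ite}(\mathsf p(d),y,y)=y$, which holds.

For (2), the case $\mathrm{pos}(\mathsf p(d))$ is immediate. If $\mathsf p(d)=0$, it suffices to find $z$ with $\mathsf S(x)=y+z$, for then $\mathsf S(x)\ominus y=z$. If $d=0$, the hypothesis allows $z=\mathsf S(x\ominus y)$. If $\mathrm{pos}(d)$, then $d=1$, and (1) gives $y=x+1=\mathsf S(x)$. We take $z=0$.

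By (2), the theory $U$ proves that $x\ominus y=0$ and $y\ominus x=0$ together imply $x=y$.

*Step 3: witnesses.* Call a set $\Gamma$ of ground equations *good* if $U\cup\Gamma\not\models s\simeq t$. By Step 1, for every ground $w$, a good set stays good after adding one of $w\simeq0$ and $\mathrm{pos}(w)$.

Suppose a finite good $\Gamma$ contains $w[0]\simeq0$ and $\mathrm{pos}(w[u])$, and let $n$ be fresh. We claim that

$$\Gamma\cup\{w[n]\simeq0,\ \mathrm{pos}(w[\mathsf S(n)])\}$$

is good. Suppose not, and let $G[x]$ be $\mathsf{ite}(w[x],t,s)\simeq t$. Then $U\cup\Gamma\models G[0]$.

To obtain $G[\mathsf S(n)]$ from $G[n]$, split on $w[\mathsf S(n)]$ and $w[n]$. The case $w[\mathsf S(n)]=0$ is immediate. In the other case we need $s=t$. This follows from the supposition if $w[n]=0$, and from $G[n]$ if $\mathrm{pos}(w[n])$. Since $n$ is fresh, induction gives $U\cup\Gamma\models G[u]$. Hence $U\cup\Gamma\models s\simeq t$, a contradiction.

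*Step 4: the model.* Starting from $\emptyset$, run through all pairs of a term $w[x]$ and a ground term $u$. Decide $w[0]$ and $w[u]$ as in Step 3, and add a witness $n$ when the claim there applies. The union $\Gamma_\infty$ of the resulting chain is good by compactness.

Let $\mathcal M$ be the algebra of ground terms modulo the equations entailed by $U\cup\Gamma_\infty$. It satisfies $E$ and $s\ne t$, and each element is $0$ or a successor. No element is both, since $0=\mathsf S(e)$ would give $s=\mathsf{ite}(0,s,t)=\mathsf{ite}(\mathsf S(e),s,t)=t$. Together with Step 2, this gives the following equivalences in $\mathcal M$:

$$\begin{aligned}x=y&\iff\mathsf{ite}(x\ominus y,\ y\ominus x,\ 1)=0,\\ x\ne0&\iff\mathsf{ite}(x,1,0)=0,\\ x=0\wedge y=0&\iff\mathsf{ite}(x,y,1)=0.\end{aligned}$$

So every quantifier-free formula in $x$, with parameters from $\mathcal M$, is equivalent to some $w[x]\simeq0$. If it holds at $0$ and fails somewhere, the construction supplied an $n$ at which its induction step fails. Thus $\mathcal M\models\mathrm{IOpen}$. ∎

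## Appendix C

### Monotone programs

**Proof of Lemma 5.** If all functions are monotone for a size preorder, then so are all closed contexts, and the program is monotone.

Conversely, let the program be monotone. Define $v\sqsubseteq w$ to mean that $K[v]\le K[w]$ for all closed numeric contexts $K$. Children lie below their parents by assumption. On $\mathsf{nat}$, this shows that $\le$ is contained in $\sqsubseteq$, and the empty context gives the reverse inclusion. Each function $g$ is monotone in each argument because $K[g(v_1,\dots,\cdot,\dots,v_k)]$ is again a closed numeric context. ∎

### The lower bound

Fix $\mathcal N$ and $\sqsubseteq$ as in Theorem 3. For $j\ge1$, let $\mathcal N_j$ expand $\mathcal N$ by

$$\mathsf{id}(n)=\begin{cases}n&\text{if }n<j,\\ n-1&\text{if }n\ge j.\end{cases}$$

This function is monotone and satisfies $\mathsf{id}(0)=0$. The equation $\mathsf{id}(\mathsf S(n))=\mathsf S(\mathsf{id}(n))$ fails only at $n=j-1$.

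An *assignment* gives a value to every parameter. Fix an assignment, a term $t[x]$ and a value $X$ for $x$. Write $t_j(X)$ for the value of $t$ in $\mathcal N_j$. The *pattern* of this evaluation is the set of occurrences of $\mathsf{id}$ in $t$ whose argument has value at least $j$.

For any set $\varepsilon$ of occurrences of $\mathsf{id}$, let $t^\varepsilon(X)$ be the value obtained by reading those in $\varepsilon$ as the predecessor function and the others as the identity. This value does not depend on $j$.

**(F1)** If $\varepsilon$ is the pattern at $X$, then $t_j(X)=t^\varepsilon(X)$. Hence a ground term with $r$ occurrences of $\mathsf{id}$ takes at most $2^r$ values as $j$ varies.

Call a term *tame* if it is built from $x$, parameters, $\mathsf{id}$ and monotone functions of $\mathcal N$. Induction on a tame term $t$ gives two more facts.

**(F2)** If $X'\sqsubseteq X$, then $t_j(X')\sqsubseteq t_j(X)$, and the pattern at $X'$ is contained in the pattern at $X$.

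**(F3)** If $\varepsilon'\subseteq\varepsilon$, then $t^\varepsilon(X)\sqsubseteq t^{\varepsilon'}(X)$.

The next lemma finds induction counterexamples in a small set that does not depend on $j$.

**Lemma 7 (Few counterexamples suffice).** *Let $A[x]$ and $B[x]$ be tame numeric terms, and let $u$ be a ground term of the sort of $x$. There is a constant $\kappa$ with the following property. For every assignment and every $R\ge1$, there is a set $Y$ of at most $\kappa^R$ values such that, for all $j$:*

*if $A[u]$ and $B[u]$ are distinct and at most $R$ in $\mathcal N_j$, then for some $X\in Y$ the numbers $A_j(X)$ and $B_j(X)$ are distinct and at most $R$, while $A_j(X')=B_j(X')$ for every child $X'$ of $X$.*

*If the sort of $x$ is linear, the bound $\kappa^R$ can be replaced by $\kappa R^2$.*

*Proof.* Let $r$ be the total number of occurrences of $\mathsf{id}$ in $A$ and $B$, and $r'$ the number in $u$. Let $q$ be the largest arity of a constructor. Patterns now refer to $A$ and $B$ together. Fix an enumeration of all values.

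Take $j$ satisfying the premise. Call $X$ a *counterexample* if $A_j(X)\ne B_j(X)$. The value $X_0$ of $u$ is one. We descend from it in rounds.

In round $i$ we have a counterexample $X_i$. Let $\varepsilon_i$ be its pattern, and put $a_i=A_j(X_i)$ and $b_i=B_j(X_i)$. Consider the descendants $Z$ of $X_i$ with

$$A^{\varepsilon_i}(Z)=a_i\quad\text{and}\quad B^{\varepsilon_i}(Z)=b_i.\tag{3}$$

By (F1), $X_i$ is among them. Let $Z_i$ be one with the fewest symbols, breaking ties by the enumeration.

Since $Z_i\sqsubseteq X_i$, its pattern is contained in $\varepsilon_i$. Therefore (F1)–(F3) give

$$a_i=A^{\varepsilon_i}(Z_i)\le A_j(Z_i)\le A_j(X_i)=a_i,$$

and likewise $B_j(Z_i)=b_i$. So $Z_i$ is a counterexample. If none of its children is a counterexample, output $Z_i$. Otherwise let $X_{i+1}$ be the first such child.

By (F2), we have $\varepsilon_{i+1}\subseteq\varepsilon_i$, $a_{i+1}\le a_i$ and $b_{i+1}\le b_i$. At least one of these is strict, since otherwise $X_{i+1}$ would satisfy (3) with fewer symbols than $Z_i$. The number $|\varepsilon_i|+a_i+b_i$ thus decreases strictly. There are at most $r+2R+1$ rounds, and the output has the required properties.

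Let $Y$ be the set of outputs as $j$ varies. By (F1), there are at most $2^{r'}$ possibilities for $X_0$. The pair $(X_i,\varepsilon_i)$ determines $a_i$, $b_i$ and $Z_i$ without reference to $j$. A round is therefore described by its pattern and one of at most $q+1$ decisions: stop, or move to a given child. Hence

$$|Y|\le2^{r'}\big(2^r(q+1)\big)^{r+2R+1}.$$

If the sort is linear, the descendants of $X_0$ form a chain. The output $Z_i$ is then the smallest descendant of $X_0$ that satisfies (3). It is determined by $X_0$, $\varepsilon_i$, $a_i$ and $b_i$, so $|Y|\le2^{r+r'}(R+1)^2$. Both bounds have the stated form. ∎

**Proof of Theorem 3.** Suppose there is a relaxed refutation in which both sides of every induction equation are tame. Let $d$ be its height. Choose $\kappa\ge1$ so that Lemma 7 holds at all its inner nodes.

Each node $\nu$ asserts one entailment or one unsatisfiability. By Herbrand's theorem, this assertion uses only finitely many ground instances

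$$\mathsf{id}(\mathsf S(w))\simeq\mathsf S(\mathsf{id}(w)),\qquad w\in W_\nu,$$

of the second equation of $\mathtt{Id}$. By (F1), there is a constant $\lambda$ such that, for every node and assignment, the terms in $W_\nu$ take at most $\lambda$ values in total as $j$ varies. The numbers $d$, $\kappa$ and $\lambda$ depend only on the refutation.

Let $k\ge1$ and $R=k+1$. Choose $N$ and $y$ as follows.

- For $\mathtt{Test}_2$, put $N=2^{2^k-1}$ and $y=\kappa^R$.
- For $\mathtt{Test}_1$ with linear sorts, put $N=2^k$ and $y=\kappa R^2$.

Let $\alpha_0$ be an assignment with $\alpha_0(c)=N$. For $1\le j\le N$ we have $\mathsf{id}(N)=N-1$ in $\mathcal N_j$. The two sides of the goal therefore have the values $k$ and $k+1$.

For each such $j$, we walk down the refutation from the root, starting with $\alpha_0$. At a pair $(\nu,\alpha)$ we maintain this invariant: in $\mathcal N_j$ under $\alpha$, all literals of $\nu$ are true, and both sides of every negative literal are at most $R$.

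If some $w\in W_\nu$ has the value $j-1$, the walk stops. Otherwise $T$, the equation $\mathsf{id}(0)\simeq0$ and all instances used at $\nu$ are true. So $\nu$ is not a leaf, and its terms $A[u]$ and $B[u]$ have the same values as the sides of a negative literal. These values are distinct and at most $R$.

Lemma 7 gives a value $X=f(\bar X)$ in a set of size at most $y$ that depends on $(\nu,\alpha)$ and $R$, but not on $j$. Move to the successor for $f$, and update $\alpha$ by $\bar a\mapsto\bar X$. The parameters $\bar a$ are fresh, so the old literals keep their values. The new literals satisfy the invariant by Lemma 7.

The tree is finite, so every walk stops. Across all $j$, each pair has at most $y$ possible next pairs. Thus at most $(d+1)y^d$ pairs are ever visited. At each pair, at most $\lambda$ different numbers can occur as $j-1$ when a walk stops. Consequently,

$$N\le\lambda(d+1)y^d.$$

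For $\mathtt{Test}_2$, the left side is doubly exponential in $k$ and the right side is at most singly exponential. For $\mathtt{Test}_1$, the left side is exponential and the right side is polynomial. In both cases the inequality fails for large $k$. ∎

### The dichotomy

**Proof of Lemma 6.** Since $P$ is not monotone, there are a closed numeric context $K$, a value $f(\bar v)$ and a child $v_i$ with $K[v_i]>K[f(\bar v)]$. Let $m$ be the value of $K[f(\bar v)]$, and take $w$ from Definition 6. Put

$$\mathsf{neg}(z)=\mathsf{sg}\big(\mathsf p^m(K[w(\mathsf{sg}(z),\bar v)])\big).$$

A program proves each closed term equal to its value. Hence $\mathsf{neg}(0)=_P1$ and $\mathsf{neg}(\mathsf S(z))=_P0$. Now define

$$\mathsf{ite}(z,x,y)=\mathsf{neg}(z)\cdot x+\mathsf{sg}(z)\cdot y,\qquad\mathsf{idle}(z,x)=z\cdot0+x.$$

We have $1\cdot x=_Px+0=_Px$, which gives both equations for $\mathsf{ite}$. Also $\mathsf{idle}(0,x)=_Px$, and

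$$\mathsf{idle}(\mathsf S(z),x)=_P(0+z\cdot0)+x=_P\mathsf{idle}(z,x).$$

So $P$ has a switch at $\mathsf{nat}$. ∎

**Proof of Theorem 4.** Lemma 6 gives $1\Rightarrow2$. A switch for $P$ is a switch for every $E\supseteq P$, so Theorem 1 gives $2\Rightarrow3$. The theory $\mathtt{Id}\cup\mathrm{IEq}_{\mathsf{nat}}$ proves $\mathsf{id}(x)\simeq x$, and hence $\mathtt{Test}_2$. This gives $3\Rightarrow4$.

For $4\Rightarrow1$, suppose $P$ is monotone, and take a size preorder from Lemma 5. Expand the standard model of $P$ by $\mathsf{half}$ and $\mathsf{bits}$. All functions of the expanded structure are monotone, and $T=P\cup\mathtt{Bits}$ is true in it. By Theorem 3, $\neg\mathtt{Test}_2$ has no relaxed refutation from $T\cup\mathtt{Id}$. By Lemma 1, it has no goal-directed refutation either. ∎
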